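\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\Clear}{\textsc{Clear}}

\title{Linear-Cost Treasure Hunt with Wide Angular Hints\\ via Proportional Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

A searcher is often told something about the direction of its target and nothing about the distance. Bouchard, Dieudonn\'e, Pelc and Petit~\cite{bdpp} formalized this situation as \emph{treasure hunt with angular hints}. An agent starts at the origin of the plane. A treasure is hidden at a point $z^*$ with $\nbr{z^*}\le D$, where $D\ge1$ is unknown. The agent moves along straight segments. At the start and after each move it receives a \emph{hint}: an angle of size at most $\beta$, chosen by an adversary, that has its vertex at the agent's position and contains $z^*$. The hunt ends when the agent comes within distance $1$ of $z^*$, and its \emph{cost} is the length walked. For $\beta\le\pi$ every hint removes a half-plane, and cost $O(D)$ is achievable~\cite{bdpp}. For $\beta>\pi$ a hint may remove only a narrow sector, and the set of possible locations can break into many pieces.

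Optimization has its own remedy for missing distance information. A proportional update takes only a direction from the gradient and reads the step length off the current iterate:
\begin{equation}\label{eq:lars}
w_{k+1}=w_k-\eta\nbr{w_k}\frac{\nabla f(w_k)}{\nbr{\nabla f(w_k)}}.
\end{equation}
Gitman, Dilipkumar and Parr~\cite{gdp} observed that on the line this rule multiplies the iterate by $1\pm\eta$ according to one bit of feedback, so that it moves between scales at a geometric rate. In higher dimensions their analysis rests on the inequality
\begin{equation}\label{eq:angle}
\inner{w-w^*}{\nabla f(w)}\ge C\nbr{w-w^*}\nbr{\nabla f(w)}
\end{equation}
with $C>0$. This inequality says exactly that the gradient is an angular hint of size $2\arccos C$ for the minimizer $w^*$. Hints wider than $\pi$ correspond to $C<0$.

For $\pi<\beta<2\pi$, Bouchard et al.\ achieve cost $O(D^{2-\epsilon})$, with $\epsilon>0$ depending on $\beta$. They leave the optimal cost open, asking whether it is linear in $D$ and whether its order of magnitude depends on $\beta$. We know of no later improvement on their bound.

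In this paper we settle both questions: \emph{the optimal cost is $\Theta(D)$ for every $\beta<2\pi$}, and one deterministic algorithm achieves it without knowing $D$ or $\beta$. The algorithm sweeps across the possible locations, and the scale of the sweep follows a one-bit proportional update. We also show that with such wide hints the optimal cost in $\R^n$ is $\Theta(D^{n-1})$ for every $n\ge2$.

\section{Related Work}

Search at an unknown distance goes back to the linear search problem, where doubling the radius gives linear cost~\cite{beck}. In the plane, an agent without hints has to inspect an area of order $D^2$, and spiral search matches this bound~\cite{bcr}.

The closest work to ours is~\cite{bdpp}. Besides the two upper bounds quoted above, it proves that cost of order $D^2$ is unavoidable if hints can be arbitrarily close to $2\pi$. Its subquadratic algorithm tiles a square, discards tiles that fall inside excluded sectors, and refines the rest. We keep this use of grids. We also use a classical idea from geometric measure theory: a set that misses a fixed cone placed at each of its points lies on a Lipschitz graph~\cite[Chapter 15]{mattila}. These two ideas together give cost $O(D\log D)$, as we show in Theorem~\ref{th:dim}. Most of our work goes into removing the logarithm.

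Rule~\eqref{eq:lars} was proposed for neural networks in~\cite{you,abu}. What we take from its analysis in~\cite{gdp} is the one-dimensional picture, including the warning that the iterates can be drawn into zero. The way we add up the steps of a multiplicative rule is familiar from backtracking line search~\cite{nesterov}. No result of these papers is needed in our proofs.

Section~\ref{sec:1d} analyzes the scalar update that drives the sweep. Section~\ref{sec:general} builds the algorithm around it. The longer proofs are in the appendix.

\section{Cost analysis of the 1D update}\label{sec:1d}

\subsection{A simple case with two opposite hints}

For intuition, suppose that every hint excludes a narrow cone pointing straight up or straight down. The adversary can then keep a whole Lipschitz graph of locations possible. Locating this graph to accuracy $\delta$ costs about $D$ for each $\delta$, so refining one scale at a time costs $D\log D$.

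Instead, let the agent sweep from left to right. Suppose that the possible locations to the right of the front $x$ lie in a wedge whose apex is at horizontal distance $w$ behind the front. The agent examines the next $\eta w$ units of the wedge, at a cost proportional to $w$. If it finds a gap in the graph, it has made progress at this scale, and it advances. If it finds none, it has located the graph more precisely, and it can move the apex closer. The two updates are
\begin{equation}\label{eq:update}
(x_{k+1},w_{k+1})=
\begin{cases}
(x_k+\eta w_k,\ w_k+\eta w_k) & \text{(advance)},\\
(x_k,\ w_k/2) & \text{(halve)}.
\end{cases}
\end{equation}
Thus $w_k$ follows the one-dimensional form of~\eqref{eq:lars}, with the origin at the apex and with different rates for growth and decay.

\subsection{Total length of the steps}

The adversary controls the feedback bits. Nevertheless, the total work is controlled by the distance that the front travels.

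\begin{lemma}\label{lm:1d}
Let $\eta\ge1$ and $w_0>0$. After any $T$ updates of the form~\eqref{eq:update}, the distance $\Delta=x_T-x_0$ satisfies
\[ w_T\le w_0+\Delta,\qquad \sum_{k<T}w_k\le 2w_0+3\Delta . \]
\end{lemma}
\begin{proof}
Let $A$ and $H$ be the sums of $w_k$ over the advances and the halvings. Then $\Delta=\eta A\ge A$ and $0<w_T=w_0+\Delta-H/2$. Both claims follow.
\end{proof}

\subsection{Attraction to zero}

Lemma~\ref{lm:1d} does not force the front to move, since an endless run of halvings sends $w_k$ to zero. This is the failure of~\eqref{eq:lars} described in~\cite{gdp}. Here the agent's range of sight prevents it. Once $w_k$ is small, the agent sees all of the region it examines, and the next update is an advance.

\section{General hints bounded away from $2\pi$}\label{sec:general}

General hints point in many directions, and the possible locations need not lie near one graph. We first round the hints to finitely many types. An induction on the set of types then lets the agent find a hint of any type it wants, close to any location that is still possible. With two suitably chosen types it can run the sweep. Each sweep removes a fixed fraction of the width of a region, and recursion handles the rest.

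Throughout, $\theta=2\pi-\beta\in(0,\pi)$. We fix an integer $M\ge4/\theta$ and put
\[ \eta=20M^2,\qquad N=3000M^4 . \]
Constants in $O(\cdot)$ are absolute unless stated otherwise, and $B(c,r)$ is a closed disk.

\subsection{Types and restricted searches}

Let $E$ be a set of $4M$ equally spaced unit vectors. For $e\in E$ define the open cone
\[ C_e=\{v:\ \inner{v}{e}>M\nbr{v-\inner{v}{e}e}\}. \]
A hint at $p$ excludes an open sector of half-angle at least $2/M$. The axis of this sector is within angle $\pi/(4M)<1/M$ of some $e\in E$, and $C_e$ has half-angle less than $1/M$. Hence $z^*\notin p+C_e$. The agent picks one such $e$, which we call the \emph{type} of the hint, and we call $p$ an \emph{$e$-point}. A point that is visited several times may get several types.

A point is \emph{live} if it lies in none of the cones $p+C_e$ obtained so far and is at distance more than $1$ from the path walked so far. A set is \emph{clear} if it has no live point. The live set only shrinks, and the treasure is live until it is found. All sets that the agent has to test are finite Boolean combinations of disks and half-planes.

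For $S\subseteq E$, an \emph{$S$-search with constant $K$} is a deterministic procedure with the following guarantee, for every history and every sequence of types it receives. Given $c$ and $r>0$, it starts and ends at $c$ and makes finitely many moves, of total length at most $Kr$. At the end, either
\begin{itemize}
\item $B(c,r)$ is clear, or
\item it outputs an $e$-point in $B(c,2r)$ with $e\notin S$.
\end{itemize}
An $\emptyset$-search just outputs $c$. An $E$-search always clears the disk, so this is what we want to build.

In the next two subsections we fix a nonempty $S$ and a disk $B(c,r)$, and we assume that an $(S\setminus\{e\})$-search with constant $K\ge1$ exists for every $e\in S$. We choose any $u\in S$ and use orthonormal coordinates $z=(z_1,z_2)$ in which $u=(0,1)$. Types outside $S$ are called \emph{foreign}.

\subsection{Probing a tile}

A \emph{tile of width $L\le2r$} is a set $R\subseteq B(c,r)$ together with its \emph{frame}, a closed axis-parallel rectangle of width $L$ and height $7ML$ that contains $R$. Cut the frame into closed squares of side $\delta=L/N$, and call $\delta$ the \emph{resolution}. The squares form $N$ vertical strips. The parts of $R$ in these strips are its \emph{columns}.

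To \emph{probe} $R$, the agent visits the centers of all the squares in serpentine order. At the center $c'$ of each square that meets $R$, it runs the $(S\setminus\{e\})$-search on $B(c',\delta)$ for every $e\in S$. If one of these searches outputs a point of foreign type, the probe is \emph{interrupted}.

\begin{lemma}\label{lm:probe}
A probe costs $O(M^6KL)$, and a point that interrupts it lies in $B(c,2r)$. At all times after an uninterrupted probe, the following hold.
\begin{enumerate}
\item[(a)] If $\delta\le1$, then $R$ is clear.
\item[(b)] For every live $z\in R$ and every $e\in S$, there is an $e$-point within distance $3\delta$ of $z$.
\item[(c)] If $z\in R$ and $z'\in\R^2$ are live, then $z'_2-z_2\le M|z_1'-z_1|+6M\delta$.
\item[(d)] The live points of $R$ over a subinterval of length $L'\in[\delta,L]$ form a tile of width $L'$, with a frame inside that of $R$.
\end{enumerate}
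\end{lemma}

Part (b) is the purpose of the induction. If the adversary withholds some type near a square, then the search for the smaller set of types clears that square.

\subsection{Sweep with proportional updates}

The upward cones bound the live points from above. To bound them from below we use a second type $e$, which we describe by a slope.

\begin{lemma}\label{lm:slope}
Let $e\in E$. After reversing the horizontal axis if necessary, there is a number $a$ with $|a|\le2M$ such that $C_e\supseteq\{v:\ v_1>0,\ |v_2-av_1|\le v_1/(3M)\}$.
\end{lemma}

Given $e$ and $a$, write $h(z)=z_2-az_1$ and define the truncated wedge
\[ W(x,w,b)=\{z:\ z_1\ge x,\ \ 0\le h(z)-b\le3M(z_1-x+w)\}. \]
A state $(x,w,b)$ is \emph{valid} for a tile $R$ if every live $z\in R$ with $z_1\ge x$ lies in $W(x,w,b)$. Validity persists as the live set shrinks. An advance in~\eqref{eq:update}, with $b$ unchanged, preserves validity because it leaves $x-w$ unchanged.

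The agent obtains the type $e$ and a first valid state from one hint, taken slightly below the live points.

\begin{lemma}\label{lm:start}
Let $R$ be a tile over $[0,L]$ that has been probed at resolution $\delta_0=L/N$ without interruption. Let $q\in R$ be live, with $|q_1-L/2|\le\delta_0$. Suppose that the agent walks to $p=q-(0,75M^3\delta_0)$ and receives a hint of type $e$, after which no column of $R$ is clear. Apply Lemma~\ref{lm:slope} to $e$, reflecting in the line $z_1=L/2$ if necessary. Then
\[ (x_0,w_0,b_0)=(q_1,\ 30M^2\delta_0,\ h(p)) \]
is valid for $R$.
\end{lemma}

If $[x,x+\eta w]\subseteq[0,L]$, the \emph{block} of the state $(x,w,b)$ is
\[ X=R\cap W(x,w,b)\cap\{z_1\le x+\eta w\}. \]
The part of the wedge over $[x,x+\eta w]$ has vertical extent at most $3M(\eta+1)w+2M\eta w\le7M\eta w$. We choose a frame that contains this part, which makes $X$ a tile of width $\eta w$. Its resolution is $\delta=w/(150M^2)$.

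The next lemma is the main step. If the block has no gap, then the scale can be halved for \emph{all} the live points ahead of the front, including those far beyond the block.

\begin{lemma}\label{lm:halve}
Let $e\in S$ and let $(x,w,b)$ be valid for $R$. Suppose that its block $X$ has been probed without interruption and has no clear column. Let $q$ be a live point in the leftmost column of $X$, and put $b'=h(q)-75M^3\delta$. Then $(x,w/2,b')$ is valid for $R$, and $|b'-b|\le4Mw$.
\end{lemma}

We can now define the recursive procedure $\Clear(R)$ for a tile $R$ over $[0,L]$. Calls on clear sets are skipped. To \emph{split} a probed tile that has a clear column, pick one such column, call $\Clear$ on the live points to its left, and then call it on the live points to its right. By Lemma~\ref{lm:probe}(d) these sets are tiles. Their widths add up to at most $1-1/N$ times the width of the tile being split.

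\begin{enumerate}
\item Probe $R$. If a column is clear, split $R$ and return.
\item Choose $q$ as in Lemma~\ref{lm:start}, walk to $p$, and let $e$ be the type received. If $e$ is foreign, interrupt. If a column of $R$ is now clear, split $R$ and return.
\item Start from the state $(x_0,w_0,b_0)$. While $x+\eta w\le L-\delta_0$, probe the block $X$ and update as follows.
\begin{itemize}
\item If a column of $X$ is clear, split $X$ and advance to $(x+\eta w,\ w+\eta w,\ b)$.
\item Otherwise, halve to the state $(x,w/2,b')$ of Lemma~\ref{lm:halve}.
\end{itemize}
\item Let $x_T$ be the final front. Call $\Clear$ on the live points of $R$ over $[0,x_0]$, and then on those over $[x_T,L]$.
\end{enumerate}

The $S$-search calls $\Clear$ on $B(c,r)$, viewed as a tile of width $2r$, and then returns to $c$. An interruption ends all open calls of $\Clear$ for this disk, and the point that caused it is the output. Hints received in transit never cause an interruption.

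\begin{lemma}\label{lm:step}
This procedure is an $S$-search with constant $c_0M^{14}K$, where $c_0\ge1$ is an absolute constant.
\end{lemma}

\subsection{Linear cost with known and unknown angle}

Applying Lemma~\ref{lm:step} once for each type gives the main result.

\begin{theorem}\label{th:main}
For every $\beta\in(\pi,2\pi)$ and every integer $M\ge4/(2\pi-\beta)$, a deterministic agent that knows $M$ finds the treasure at cost at most $4(c_0M^{14})^{4M}D$.
\end{theorem}

In~\cite{bdpp} the bound $\beta$ is unknown to the agent. Since the agent sees the size of each hint, this makes little difference.

\begin{corollary}\label{cor:unknown}
There is one deterministic algorithm, given neither $D$ nor $\beta$, whose cost is at most $\exp\big(O(\theta^{-1}\log(8/\theta))\big)\,D$. Hence the optimal cost is $\Theta(D)$ for every fixed $\beta<2\pi$.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem~\ref{th:main} with $M=2,4,8,\dots$. When a hint is wider than $2\pi-4/M$, return to the origin and restart with the next $M$. Until then all the recorded cones miss the treasure. The length bounds for searches hold for every sequence of types, so an abandoned run also obeys the bound of the theorem. The return trip at most doubles its cost. No run with $M\ge4/\theta$ is abandoned, so only values $M\le8/\theta$ occur. Summing over them gives the upper bound, which covers smaller hints as well. A treasure at distance $D$ forces cost at least $D-1$.
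\end{proof}

\subsection{Dependence on the angle and the dimension}

The problem makes sense in $\R^n$. There a hint excludes an open circular cone with its vertex at the agent and with full opening angle at least $\theta$.

\begin{theorem}\label{th:dim}
Let $0<\theta<\pi$.
\begin{enumerate}
\item[(a)] In the plane, the treasure can be found at cost $O(\theta^{-2}D\log 2D)$. For $D\ge12$, every deterministic algorithm has worst-case cost $\Omega(\min\{D/\theta,D^2\})$.
\item[(b)] For fixed $n\ge2$ and fixed $\theta$, the optimal deterministic cost in $\R^n$ is $\Theta(D^{n-1})$ as $D\to\infty$.
\end{enumerate}
\end{theorem}

\section{Discussion}

Refining one scale at a time costs about $D^{n-1}\delta^{2-n}$ at scale $\delta$. For $n\ge3$ the finest scale dominates, so this simple method is already optimal. In the plane the bound is the same at every scale, and the agent cannot afford to visit every scale at every place. The proportional update avoids this. By Lemma~\ref{lm:1d}, every return to a large scale is paid for by a comparable advance of the front.

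Theorem~\ref{th:main} can also be read as a statement about optimization. Let $f:\R^2\to\R$ have a nonzero gradient away from $w^*$ and satisfy~\eqref{eq:angle} for some $C>-1$. Given $\epsilon\le\nbr{w_0-w^*}$, take $\epsilon$ as the unit of length. We obtain a method that uses only gradient directions and whose path comes within $\epsilon$ of $w^*$ after length $O_C(\nbr{w_0-w^*})$, uniformly in $\epsilon$. This holds even though the negative gradient may lead away from $w^*$.

We have not determined the best dependence on $\theta$. The constant in Corollary~\ref{cor:unknown} is very large, while our lower bound on it is only of order $1/\theta$. Theorem~\ref{th:dim}(a) gives polynomial dependence on $1/\theta$ at the price of a factor $\log D$.

\section{Conclusion}

Any angular hints bounded away from $2\pi$ reduce the cost of treasure hunt in the plane from quadratic to linear. This improves the bound $O(D^{2-\epsilon})$ of~\cite{bdpp} to the optimal order and shows that the order does not depend on $\beta$. It remains open whether cost $O(D/\theta)$ is achievable.

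\newpage
\section*{Appendix}

We recall each statement briefly before proving it.

\medskip\noindent
\textbf{Lemma~\ref{lm:probe}.} \textit{A probe costs $O(M^6KL)$. It is either interrupted by a point of $B(c,2r)$ or establishes (a)--(d).}

\begin{proof}
The frame has $7MN^2$ squares. Consecutive centers are $\delta$ apart, and at each center the agent runs at most $4M$ searches, each of cost at most $K\delta$. Starting and ending anywhere in the frame adds $O(ML)$. The total is at most
\[ 7MN^2(1+4MK)\delta+O(ML)=O(M^6KL). \]

Every point of a square is within $\delta$ of its center. This proves (a). It also shows that the output of a search is within $3\delta$ of every point of the corresponding square. That square meets $R\subseteq B(c,r)$, and $3\delta\le6r/N\le r$, so the output lies in $B(c,2r)$.

For (b), take a square that contains $z$. Its $(S\setminus\{e\})$-search did not clear the disk, because $z$ is still live. So it output a point whose type is not in $S\setminus\{e\}$. This type is not foreign, so it is $e$.

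For (c), let $p$ be a $u$-point within $3\delta$ of $z$. Since $z'\notin p+C_u$, we have $z'_2-p_2\le M|z'_1-p_1|$. Hence $z'_2-z_2\le M|z'_1-z_1|+3(M+1)\delta$, which gives (c).

By (c), the heights of the live points in (d) differ by at most $ML'+6M\delta\le7ML'$. Since $L'\le L$, a rectangle of this height containing them fits inside the frame of $R$.
\end{proof}

\noindent
\textbf{Lemma~\ref{lm:slope}.} \textit{Up to reflection, $C_e$ contains all rightward vectors whose slope is within $1/(3M)$ of some $a\in[-2M,2M]$.}

\begin{proof}
If $e=\pm u$, take $a=\pm2M$. Otherwise, since $\pm u\in E$, the vector $e$ makes an angle of at least $\pi/(2M)$ with the vertical line. Reflect so that $e_1>0$, and take $a=e_2/e_1$. Then $|a|\le\cot(\pi/(2M))\le M$.

For $|t|\le1/(3M)$, consider $v=(1,a+t)=e/e_1+tu$. It satisfies $\inner{v}{e}\ge1-|t|>M|t|$, and its component orthogonal to $e$ has norm at most $|t|$. So $v\in C_e$.
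\end{proof}

\noindent
\textbf{Three facts used in Lemmas~\ref{lm:start} and~\ref{lm:halve}.}
Fix $e$, $a$ and $h$ as in Section~\ref{sec:general}. Let $Y$ be a tile that has been probed at resolution $\delta$ without interruption, and let $p$ be an $e$-point.
\begin{enumerate}
\item[(A)] If $z$ is live and $z_1>p_1$, then $|h(z)-h(p)|>(z_1-p_1)/(3M)$.
\item[(B)] If $z\in Y$ and $z'\in\R^2$ are live, then $h(z')-h(z)\le3M|z'_1-z_1|+6M\delta$.
\item[(C)] If no column of $Y$ is clear, then $h(z)-h(p)$ has the same sign at all live $z\in Y$ with $z_1\ge p_1+19M^2\delta$.
\end{enumerate}

\begin{proof}
Fact (A) follows from Lemma~\ref{lm:slope}, since $z\notin p+C_e$. Fact (B) follows from Lemma~\ref{lm:probe}(c) and $|a|\le2M$.

For (C), consider the columns whose strips lie in $\{z_1\ge p_1+18M^2\delta\}$. They are consecutive, and they contain all the points in question. By (A), their live points satisfy $|h(z)-h(p)|>6M\delta$. By (B), the values of $h$ at two live points in the same or adjacent columns differ by at most $12M\delta$. Two such points therefore have the same sign. Every column has a live point, so the sign is the same throughout.
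\end{proof}

\noindent
\textbf{Lemma~\ref{lm:start}.} \textit{The initial state $(x_0,w_0,b_0)$ is valid.}

\begin{proof}
We have $p_1=q_1=x_0$ and $h(q)=b_0+75M^3\delta_0$. Let $z\in R$ be live, with $z_1\ge x_0$. Both $z$ and $q$ were live when $q$ was chosen, so (B) gives
\begin{equation}\label{eq:near}
|h(z)-h(q)|\le3M(z_1-x_0)+6M\delta_0 .
\end{equation}
It follows that
\[ h(z)-b_0\le3M(z_1-x_0)+81M^3\delta_0\le3M(z_1-x_0+w_0), \]
which is the upper constraint of the wedge.

If $z_1\le x_0+21M^2\delta_0$, then~\eqref{eq:near} also gives $h(z)\ge h(q)-69M^3\delta_0>b_0$. The interval $[x_0+19M^2\delta_0,\ x_0+21M^2\delta_0]$ lies in $[0,L]$ and has length at least $2\delta_0$. So a whole column lies over it, and this column has a live point. The common sign in (C) is therefore positive. Hence $h(z)>h(p)=b_0$ for the remaining $z$ as well.
\end{proof}

\noindent
\textbf{Lemma~\ref{lm:halve}.} \textit{If the probed block has no clear column, then $(x,w/2,b')$ is valid and $|b'-b|\le4Mw$.}

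\begin{proof}
Recall that $w=150M^2\delta$. Since $q$ is in the leftmost column of $X$,
\[ x\le q_1\le x+\delta,\qquad 0\le h(q)-b\le3M(w+\delta). \]
Together with $75M^3\delta=Mw/2$, this gives $|b'-b|\le4Mw$. By Lemma~\ref{lm:probe}(b) there is an $e$-point $p$ within $3\delta$ of $q$. It satisfies
\[ p_1\le x+4\delta,\qquad |h(p)-h(q)|\le9M\delta,\qquad b'\le h(p)\le b+4Mw . \]
Let $z\in R$ be live, with $z_1\ge x$. By validity of the old state, $h(z)\ge b$, and $z\in X$ whenever $z_1\le x+\eta w$. We prove $h(z)\ge b'$ in three ranges.

\emph{Far range: $z_1\ge x+\eta w-\delta$.} Here $z_1-p_1\ge\eta w-5\delta\ge12M^2w$, so (A) gives $|h(z)-h(p)|>4Mw$. On the other hand, $h(z)-h(p)\ge b-h(p)\ge-4Mw$. Hence $h(z)>h(p)\ge b'$.

\emph{Middle range: $x+23M^2\delta\le z_1\le x+\eta w$.} Here $z\in X$ and $z_1\ge p_1+19M^2\delta$. The rightmost column of $X$ has a live point, and that point lies in both the middle and the far range. So the common sign in (C) is positive, and again $h(z)>h(p)\ge b'$.

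\emph{Near range: $x\le z_1\le x+23M^2\delta$.} Here $z\in X$ and $|z_1-q_1|\le23M^2\delta$. By (B),
\[ h(z)\ge h(q)-69M^3\delta-6M\delta\ge b'. \]

For the upper constraint, apply (B) to $q\in X$ and $z$. In all three ranges this gives
\begin{align*}
h(z)-b'&\le3M(z_1-x+\delta)+6M\delta+75M^3\delta\\
&\le3M(z_1-x)+84M^3\delta\le3M(z_1-x+w/2). \qedhere
\end{align*}
\end{proof}

\noindent
\textbf{Lemma~\ref{lm:step}.} \textit{The procedure built from $\Clear$ is an $S$-search with constant $c_0M^{14}K$.}

\begin{proof}
Put $\gamma=1/(4N(1+\eta))$, and consider a call on a tile $R$ of width $L$.

\emph{Termination.} The sets in step 4 are tiles by Lemma~\ref{lm:probe}(d), because both intervals have length at least $\delta_0$. Every recursive call in steps 1 and 2 has width at most $(1-1/N)L$. Every recursive call in steps 3 and 4 has width at most $L/2+\delta_0$. Both bounds are at most $(1-\gamma)L$. If $L\le N$, the first probe clears $R$ by Lemma~\ref{lm:probe}(a), unless it is interrupted. So the recursion has finite depth, and we may argue by induction on it.

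In step 3 the front stays in $[0,L]$, and $w_0=L/(100M^2)$. Lemma~\ref{lm:1d} gives
\begin{equation}\label{eq:sum}
\sum_k w_k\le 4L
\end{equation}
over the completed iterations. By Lemma~\ref{lm:probe}(a), a halving requires $\delta>1$, and hence $w>1$. Thus $w_k\ge\min\{w_0,1/2\}$ for all $k$, and~\eqref{eq:sum} bounds the number of iterations.

\emph{Correctness.} By Lemmas~\ref{lm:start} and~\ref{lm:halve}, every state of the sweep is valid. Suppose that there is no interruption. By induction, splitting a tile clears it, which settles the returns in steps 1 and 2. In step 3, each advance clears the block. By validity, it therefore clears all of $R$ over the interval that the front passes. Step 4 clears the rest of $R$.

A point that interrupts a probe lies in $B(c,2r)$ by Lemma~\ref{lm:probe}. The point $p$ of step 2 is at distance $L/(40M)\le r$ from $q\in B(c,r)$, so it also lies in $B(c,2r)$.

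\emph{Total width of the recursive calls.} We claim that the calls made directly by $\Clear(R)$ have total width at most $(1-\gamma)L$. This is immediate if the procedure stops in step 1 or 2. If it is interrupted in step 3, the total is at most $L-x_0\le L/2+\delta_0$.

Otherwise let $\Delta=x_T-x_0$. The stopping rule gives $x_T+\eta w_T>L-\delta_0$, and Lemma~\ref{lm:1d} gives $w_T\le w_0+\Delta$. Since $x_0\le L/2+\delta_0$ and $\eta w_0=L/5$,
\[ (1+\eta)\Delta>\frac L2-2\delta_0-\frac L5\ge\frac L4 . \]
Each advance leaves a fraction $1/N$ of its interval out of the recursion. So the total width is at most $L-\Delta/N\le(1-\gamma)L$.

\emph{Cost.} Let each uninterrupted call start and end at the center of its frame. We first count the length walked outside the recursive calls. Steps 1, 2 and 4 cost $O(M^6KL)$ for the probe and $O(ML)$ for the other trips.

In step 3, let each iteration start at the corner $(x,b+ax)$ of the wedge. The first corner is the point $p$ of step 2, and each corner lies in the frame of its block. The probe of the block costs $O(M^6K\eta w)$. The trips to its at most two subtiles cost $O(M\eta w)$. The corner then moves by at most $3M\eta w$ in an advance, and by at most $4Mw$ in a halving. An interrupted iteration has $\eta w\le L$. By~\eqref{eq:sum}, step 3 and the walk back from it cost $O(M^8KL)$.

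So a call of width $L$ costs $O(M^8KL)$ outside its recursive calls. The calls at depth $j$ have total width at most $2r(1-\gamma)^j$. Since $1/\gamma=O(M^6)$, the total cost is $O(M^{14}Kr)$. Returning to $c$ after an interruption at most doubles it.
\end{proof}

\noindent
\textbf{Theorem~\ref{th:main}.} \textit{The treasure can be found at cost at most $4(c_0M^{14})^{4M}D$.}

\begin{proof}
The $\emptyset$-search has constant $1$. By Lemma~\ref{lm:step} and induction on $|S|$, every $S\subseteq E$ has an $S$-search with constant $(c_0M^{14})^{|S|}$.

The agent runs the $E$-search on $B(0,r)$ for $r=1,2,4,\dots$. No type lies outside $E$, so each completed search clears its disk. The treasure is live until it is found, so it is found no later than during the first search with $r\ge D$. The radii used add up to less than $4D$.
\end{proof}

\noindent
\textbf{Theorem~\ref{th:dim}.} \textit{In the plane the optimal cost is $O(\theta^{-2}D\log2D)$ and $\Omega(\min\{D/\theta,D^2\})$. In $\R^n$ it is $\Theta(D^{n-1})$ for fixed $n$ and $\theta$.}

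\begin{proof}
In this proof, constants may depend on $n$.

\emph{Upper bounds.} Let $M=\lceil4/\theta\rceil$. Choose a finite set $E$ of unit vectors such that every direction is within angle $1/M$ of one of them, with $|E|=4M$ in the plane. Define cones, types and live points as before.

For $r\ge1$, we clear the cube $[-r,r]^n$ in rounds, starting with the cube itself. In each round the agent visits the centers of the current cubes, which have a common side $\delta$. It keeps the cubes that still have a live point at the end of the round. Their dyadic children are the cubes of the next round. No cube is kept once $\delta\le1/\sqrt n$.

Let $p$ and $p'$ be centers of kept cubes that received the same type $e$, and let $P$ be the orthogonal projection onto $e^\perp$. Some point within $\sqrt n\,\delta$ of $p'$ lies outside $p+C_e$, and the same holds with $p$ and $p'$ exchanged. Therefore
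\begin{equation}\label{eq:graph}
\nbr{p-p'}\le2M\nbr{P(p-p')}+2M\sqrt n\,\delta .
\end{equation}
Cover the projection of $[-r,r]^n$ by a grid of $O((r/\delta)^{n-1})$ cells of side $\delta$. List the cells so that consecutive ones are adjacent. The centers of type $e$ that project into one cell are $\delta$-separated, and by~\eqref{eq:graph} their heights along $e$ vary by $O(M\delta)$. So there are $O(M)$ of them. Visiting them in order of height, together with the centers of their children, costs $O(M\delta)$. By~\eqref{eq:graph}, moving on to a center $j\ge1$ cells later in the list costs $O(jM\delta)$.

Treat the types one after another, with a trip of length $O(r)$ between them. The next round then costs
\[ O\big(|E|\,M\,r^{n-1}\delta^{2-n}\big). \]
The sum over rounds is $O(M^2r\log2r)$ for $n=2$, and $O(|E|Mr^{n-1})$ for $n\ge3$. Doubling $r$ gives the upper bound in (a), and the upper bound in (b) for $n\ge3$. For $n=2$, the upper bound in (b) is Theorem~\ref{th:main}.

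\emph{Lower bounds.} Let $\varphi:\R^{n-1}\to\R$ be Lipschitz with constant at most $\cot(\theta/2)$. At points on or above its graph, let the hint exclude the open upward cone of opening $\theta$. At points below the graph, let it exclude the downward cone. These cones miss the graph, so the same hints are truthful for every treasure on it.

Suppose that the graph contains $m$ points of norm at most $D$ that are pairwise at least $3$ apart. Until the treasure is found, the agent's path does not depend on which of these points holds it. The path needs length at least $1$ to get from seeing one of them to seeing another. So the point seen last costs at least $m-1$.

With $\varphi=0$ we get $m=\Omega(D^{n-1})$, which completes (b).

For (a), the trivial bound $D-1$ suffices if $\theta>\pi/2$. Otherwise put
\[ \Lambda=\big\lfloor\min\{\cot(\theta/2),\,D/6\}\big\rfloor\ge1,\qquad
\varphi(t)=\Lambda\cdot\operatorname{dist}\big(t,(D/\Lambda)\mathbb Z\big). \]
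Over $[-D/2,D/2]$ this graph lies in $B(0,D)$ and has $\Lambda$ complete ascending edges, each of length at least $D/2$. These edges are parallel, have slope at least $1$, and are at least $6$ apart horizontally. So they are more than $3$ apart. Placing points at spacing $3$ along them gives $m\ge\Lambda D/6\ge2$. Since $\cot(\theta/2)\ge1/\theta$ in this range, $m-1=\Omega(\min\{D/\theta,D^2\})$.
\end{proof}

\end{document}
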